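# Interactive State Exchange for the Multiple Access Channel with Correlated Channel States and Cribbing Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the two-user discrete memoryless multiple-access channel in which each encoder knows its own state non-causally and observes the other encoder's past inputs. We let the encoders hold a multi-round dialogue about future states through these inputs. The resulting achievable region contains those of Zamanighomi et al. and Emadi et al., and on some channels it has a positive sum rate while theirs have none. When the receiver observes the states, and the states are independent given a part known to both encoders, our region is the capacity region. We show that this condition on the states cannot be weakened, and that no finite number of rounds is enough in general. Under the same two assumptions we also find the capacity region when each encoder observes only a non-constant function of the other's input. Finally, we give the capacity region of the Gaussian channel with noiseless cribbing.

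## I. Introduction

The study of channels with states known at the transmitter goes back to Shannon [2], who treated causal knowledge. Gel'fand and Pinsker [3] solved the non-causal problem, and Costa [4] showed that known additive interference costs nothing on a Gaussian channel. In a multiple-access channel (MAC) there is a further difficulty: each encoder may know only part of the state.

Cooperation can reduce this difficulty. Willems and van der Meulen [5] introduced cribbing, in which an encoder observes the other's inputs. Bross and Lapidoth [6] found the capacity region when one encoder both cribs and knows the state. Zamanighomi, Emadi, Shirani Chaharsooghi and Aref [1] let both encoders crib and gave each its own non-causal state. They obtained achievable regions for correlated states and for states with a common part. Emadi, Khormuji, Skoglund and Aref [7] added private message layers to the second region. These are the best general inner bounds known to us for this channel. Their common codeword depends only on state information that both encoders have from the start.

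More is known when the receiver observes the states. Permuter, Shamai and Somekh-Baruch [8] treated dedicated conferencing links. Kolte, Özgür and Permuter [9] found the capacity region for two-sided partial cribbing with *causal* states. Gattegno, Permuter, Shamai and Özgür [10] found it for non-causal states with *one-sided* partial cribbing, and theirs is the closest earlier capacity theorem.

In this paper we treat two-sided cribbing with non-causal states. Theorem 1 enlarges the regions of [1] and [7], for any state law and any receiver. Theorem 2 shows that the new region is the capacity region if the receiver observes the states and the states are independent given their common part. It also shows that every other state law admits a channel of this kind on which the region is not tight. Theorem 3 gives a channel on which no fixed number of rounds reaches the sum capacity. Theorem 4 extends the capacity result to partial cribbing. The capacity region of the general discrete channel remains open.

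Several ideas are borrowed. Describing future states through present actions is due to Gossner, Hernández and Neyman [11]; see also [12] and [10]. Multi-round descriptions come from interactive source coding [13], [14]. Our converse uses the embedding of one coordinate familiar from information complexity [16]. Theorem 3 builds on the known fact that computing AND benefits from unboundedly many rounds [14], [15]. The channel in Theorem 2(b) rewards uncoded transmission of correlated sources, as in [17].

Section II describes the model. Section III states and proves the results for discrete channels, Section IV treats the Gaussian channel, and Section V concludes.

## II. Channel Model

Capital letters denote random variables and bold letters denote $n$-vectors. Logarithms are binary, $h$ is the binary entropy function, and $[a]^+=\max\{a,0\}$. For $k\in\{1,2\}$ put $\bar k=3-k$. A symbol without its user index denotes the pair, as in $S=(S_1,S_2)$ and $X=(X_1,X_2)$. A set used as a subscript selects components.

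The channel $P_{Y|XS}$ is memoryless. All alphabets are finite, and each input alphabet has at least two letters. The states are i.i.d. with law $P_S$.

**Encoding and decoding:** The messages $W_k$ are uniform on $\{1,\dots,2^{nR_k}\}$ and are independent of each other and of the states. At time $i$, encoder $k$ sends
$$X_{ki}=f_{ki}(W_k,S_k^n,X_{\bar k}^{i-1}).\tag{1}$$
The receiver estimates both messages from $Y^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

We use two special conditions.

- The receiver is **informed** if $S$ is a function of $Y$.
- The states are **conditionally independent** if there is a variable $S_0$ that is both a function of $S_1$ and a function of $S_2$ and satisfies $I(S_1;S_2|S_0)=0$.

The second condition covers the state models of [1, Theorem 2] and [7], once the common state is included in each $S_k$.

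An $r$-round **dialogue** is a tuple $U=(U_1,\dots,U_r)$ of finite random variables. Round $j$ is generated by encoder $k_j$ from its own state and the earlier rounds, where $k_j=1$ for odd $j$ and $k_j=2$ for even $j$. We consider joint laws of the form
$$P_S(s)\prod_{j=1}^rP(u_j|u^{j-1},s_{k_j})\prod_{k=1}^2P(v_k,a_k,x_k|u,s_k)\;P_{Y|XS}(y|x,s),\tag{2}$$
with finite auxiliary variables $V_k$ and $A_k$.

## III. Main Result

We first state the results and then prove them. Choose a set $J\subseteq\{1,\dots,r\}$ of rounds for the receiver to decode. Define
$$\rho_j=I(U_j;S_{k_j}|U^{j-1},S_{\bar k_j}),\qquad \alpha_k=\sum_{j\in J:\,k_j=k}\rho_j,\qquad \beta_k=\sum_{j\notin J:\,k_j=k}\rho_j,$$
$$\Lambda=\sum_{j\in J}H(U_j|U^{j-1},S)+H(V,A|U,S).$$
The chain rule gives $\alpha_k+\beta_k=I(U;S_k|S_{\bar k})$.

**Theorem 1.** *Let $\mathcal R_r$ be the closed convex hull of the pairs $(R_1,R_2)$ for which some law (2), some $J$ and some $0\le R_k'\le R_k$ satisfy*
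$$R_k-R_k'\le I(X_k;V_k|U,S_{\bar k})-I(V_k;S_k|U,S_{\bar k})-\alpha_k,\tag{3}$$
$$\beta_k\le H(X_k|U,V_k,A_k,S_k),\tag{4}$$
$$\sum_{k\in L}R_k'\le\big[H(A_L|U,V,S)-H(A_L|U_J,V,A_{L^c},Y)\big]^+,\tag{5}$$
$$R_1+R_2\le\Lambda-H(U_J,V,A|Y),\tag{6}$$
*for $k=1,2$ and all nonempty $L\subseteq\{1,2\}$. For every channel and every state law, the region $\mathcal R=\mathrm{cl}\bigcup_r\mathcal R_r$ is achievable.*

**Remark 1.** If $J$ contains all rounds and $A$ is constant, the bounds become
$$\begin{aligned}R_k&\le I(X_k;V_k|U,S_{\bar k})-I(U,V_k;S_k|S_{\bar k}),\\ R_1+R_2&\le I(U,V;Y)-I(U,V;S).\end{aligned}\tag{7}$$
Theorem 1 of [1] is the case $r=1$ with $U$ independent of $S$. Theorem 2 of [1] is the case $r=1$ with $U$ generated from $S_0$. In the latter case, allowing general $A$ gives the bounds of [7, Theorem 1] for perfect cribbing, without the nonpositive terms $\delta_k^-$ and $\Delta^-$ that appear there. Hence all three regions lie in $\mathcal R_1$.

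**Remark 2.** The gain can be the whole sum capacity. Let the inputs be binary, $S_1$ constant, $S_2$ a fair bit, and $Y=X_1\oplus S_2$. With $M=(U,V,A)$, the sum rates of [1] and [7] are at most $I(M;Y)-I(M;S_2)$. This is at most zero, because $X_1$ and $S_2$ are independent given $M$.

In Theorem 1, take $U_2=S_2$ and $J=\emptyset$. Let $V_1$ and $X_2$ be fresh fair bits, let $X_1=V_1\oplus U_2$, and let the other auxiliaries be constant. This achieves $(R_1,R_2)=(1,0)$.

Let $\mathcal C_r$ be the set of nonnegative pairs that satisfy, for some $r$-round law (2),
$$R_k\le H(X_k|U,S_k)-I(U;S_k|S_{\bar k}),\qquad k=1,2,\tag{8}$$
$$R_1+R_2\le I(X_1,X_2;Y|S).\tag{9}$$

**Theorem 2.**

*(a) If the states are conditionally independent, then $\mathcal C\subseteq\mathrm{cl}\bigcup_r\mathcal C_r$. If the receiver is also informed, then*
$$\mathcal C=\mathcal R=\mathrm{cl}\bigcup_r\mathcal C_r.$$
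*Each $U_j$ needs at most $|\mathcal S_1||\mathcal S_2||\mathcal X_1||\mathcal X_2|+2$ letters. If $S_2$ is a function of $S_1$, the union equals $\mathcal C_1$.*

*(b) For every state law that is not conditionally independent, there is a channel with an informed receiver for which $\mathcal R\ne\mathcal C$.*

**Theorem 3.** *There is a channel with independent fair binary states, four-letter inputs and an informed receiver such that, for every $r$, the largest sum rate in $\mathcal R_r$ is strictly below the sum capacity.*

On this channel $\mathcal R$ is the capacity region, while the regions of [1] and [7] miss the sum capacity. So does the region of [10, Theorem 2] with perfect cribbing in either direction, since it lies in $\mathcal C_2=\mathcal R_2$.

**Theorem 4.** *Suppose that in (1) each encoder observes only the past values of $Z_{\bar k}=z_{\bar k}(X_{\bar k})$, where $z_1$ and $z_2$ are non-constant functions. Assume conditionally independent states and an informed receiver. The capacity region is the closure of the set of pairs for which some $r$, some law (2) and some $0\le R'_k\le R_k$ satisfy (9) and*
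$$\begin{aligned}R_k-R_k'&\le H(Z_k|U,S_k)-I(U;S_k|S_{\bar k}),&&k=1,2,\\ \sum_{k\in L}R_k'&\le I(X_L;Y|U,Z,X_{L^c},S),&&\emptyset\ne L\subseteq\{1,2\}.\end{aligned}\tag{10}$$

### Proof of Theorem 1

The dialogue about a block is carried by the inputs of the $r$ preceding blocks. Every codebook is indexed by the encoders' entire shared history, so a wrong guess at that history meets independent codebooks from then on.

For a pair $(E,T)$ and $\epsilon>0$, call $\mathbf t$ *likely given* $\mathbf e$ if $P^n_{T|E}(\mathbf t|\mathbf e)\ge2^{-n(H(T|E)+\epsilon)}$. At most $2^{n(H(T|E)+\epsilon)}$ sequences are likely given $\mathbf e$. An i.i.d. pair has this property with probability tending to one.

A *table for $T$ given $E$* is a random set that contains each sequence $\mathbf t$ independently with probability
$$\pi=\min\{1,2^{-n(H(T|E)-\epsilon)}\}.$$
To *select* from the table given $\mathbf e$, draw a member with probability proportional to $P^n_{T|E}(\mathbf t|\mathbf e)$. The selection fails if the total weight is zero. This is a form of likelihood encoding, and the use of Jensen's inequality below follows [18].

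**Lemma 1.** *Let $\tilde P(\mathbf t|\mathbf e)$ be the selection probability averaged over the table.*

*(i) The total variation distance between $P_E^n\tilde P$ and $P_{ET}^n$ tends to zero.*

*(ii) Given $\mathbf e$ and the selected sequence, any other sequence lies in the table with probability at most $\pi$.*

*Proof.* Put $p=P^n_{T|E}(\mathbf t|\mathbf e)$. The members other than $\mathbf t$ have expected total weight $\pi(1-p)$. By Jensen's inequality,
$$\tilde P(\mathbf t|\mathbf e)\ge\frac{\pi p}{p+\pi(1-p)}=\frac{p}{1+p(1-\pi)/\pi}.$$
Under $P^n_{ET}$, the quantity $p(1-\pi)/\pi$ tends to zero in probability. This proves (i). Adding another sequence to a table cannot increase the probability of selecting $\mathbf t$, so Bayes' rule gives (ii). ∎

By time sharing, it suffices to treat rates satisfying (3)–(6) with $R_1+R_2>0$. Multiply all four rates by a factor slightly below one. Then (6) is strict, and (5) is strict whenever its left side is positive. Put
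$$c=R_1+R_2+H(U_J,V,A|Y)+\epsilon.$$
Take $\epsilon$ so small that
$$c\le\Lambda-(r+4)\epsilon\tag{11}$$
and that every instance of (5) with a positive left side has slack greater than $3\epsilon$. We ignore integer rounding.

We need two simple subroutines. First, each encoder can pass one *plain bit* per channel use to the other, using two of its input letters.

Second, the encoders can send common data to the receiver at some positive rate. Since $\Lambda\le H(U_J,V,A|S)$, we have
$$\Lambda-H(U_J,V,A|Y)\le I(U_J,V,A;Y|S)\le I(X;Y|S).\tag{12}$$
Thus $I(X;Y|S)>0$, and two input pairs $x,x'$ give different output laws in some state $s^*$ of positive probability. The encoders exchange the relevant future states as plain bits. They can then choose between the strategies "send $x$" and "send $x'$ in state $s^*$, and $x$ otherwise". This gives a binary-input memoryless channel of positive capacity. A reliable code for it, together with the state exchange, is called the *closing code*.

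**Schedule:** There are slots $t=1-r,\dots,B$. Each slot $b\ge1$ consists of *block* $b$, of length $n$, followed by $(6r+4)\epsilon n$ uses for plain bits. Round $j$ of the dialogue about block $b$ takes place in slot $b-r-1+j$. In each block, user $k$ has a shared message $w_k$ of rate $R_k-R_k'$ and a private message $w_k'$ of rate $R_k'$.

The *record* of a slot consists of the sequences $\mathbf u_j$, $j\in J$, selected in that slot. For $t\ge1$ it also contains the values $(w_1,w_2,\mathbf v_1,\mathbf v_2)$ of block $t$. The *history* $\gamma_t$ is the list of records of the slots before $t$.

**Codebook generation:** For every block and round, assign to each $\mathbf u_j$ an independent uniform bin index of $n(\rho_j+3\epsilon)$ bits.

In each slot, encoder $k$ will form two labels. The label $\ell_k$ consists of $w_k$ and the bin indices of its current rounds in $J$. The label $m_k$ consists of the bin indices of its other current rounds. Their lengths are at most
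$$n(R_k-R_k'+\alpha_k+3r\epsilon)\quad\text{and}\quad n(\beta_k+3r\epsilon)\quad\text{bits.}$$

For every slot and every possible history, generate the following tables independently:

1. For each round $j$, a table for $U_j$ given $(U^{j-1},S_{k_j})$.
2. For each $k$ and $\ell_k$, a table for $V_k$ given $(U,S_k)$.
3. For each $k$ and $w_k'$, a table for $A_k$ given $(U,V_k,S_k)$.
4. For each $k$ and $m_k$, a table for $X_k$ given $(U,V_k,A_k,S_k)$.

Every hash used below is an independent uniformly random function.

**Encoding:** In slot $t$ both encoders use the tables of history $\gamma_t$. Encoder $k$ first selects $\mathbf u_j$ for each of its current rounds, using its state in the future block concerned. If $t\le0$, it sends the bin indices as plain bits.

If $t\ge1$, the dialogue about block $t$ is already complete. Encoder $k$ selects $\mathbf v_k$, $\mathbf a_k$ and $\mathbf x_k$, in this order, from the tables labelled $\ell_k$, $w_k'$ and $m_k$. It transmits $\mathbf x_k$, followed by a hash of $(\ell_k,\mathbf v_k,m_k)$ consisting of $(6r+4)\epsilon n$ plain bits.

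After slot $B$, the encoders use the closing code to send a hash of $\gamma_{B+1}$ with $n(c(r+1)+1)$ bits.

**Decoding:** Encoder $\bar k$ performs the first two steps after each slot, skipping the first if $t\le0$. The receiver performs the last two at the end.

1. Encoder $\bar k$ lists the triples $(\ell_k,\mathbf v_k,m_k)$ such that $\mathbf v_k$ lies in table $\ell_k$ and is likely given $(\mathbf u,\mathbf x_k,\mathbf s_{\bar k})$, and $\mathbf x_k$ lies in table $m_k$. It takes the triple with the received hash.
2. For each current round of encoder $k$, it finds the table member $\mathbf u_j$ that has the received bin index and is likely given $(\mathbf u^{j-1},\mathbf s_{\bar k})$. Both encoders now know the next history.
3. A *path* assigns values $(w,w',\mathbf u_J,\mathbf v,\mathbf a)$ to every block. It determines its own histories and labels $\ell_k$. The path is *admissible* if its sequences lie in the tables that it prescribes and, in every block, $(\mathbf u_J,\mathbf v,\mathbf a)$ is likely given $\mathbf y$. The receiver lists the final histories of admissible paths and takes the one with the received hash.
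4. Using this history, the receiver looks in each block for $(w'_1,\mathbf a_1,w'_2,\mathbf a_2)$ with $\mathbf a_k$ in table $w'_k$. It requires $\mathbf a_L$ to be likely given $(\mathbf u_J,\mathbf v,\mathbf a_{L^c},\mathbf y)$ for every nonempty $L$. It outputs the messages of any such candidate.

**Error probability analysis:** Fix $B$ and let $n\to\infty$. Consider the run in which each encoder is told the correct values in steps 1 and 2. The real run agrees with it until the first error.

Each selection uses a table that has not been used before. Given the messages, the states and all earlier steps, the selection therefore has the law $\tilde P$ of Lemma 1. Replace these finitely many kernels, in order, by the corresponding product kernels. By Lemma 1(i), the joint law of the states, selected sequences and outputs of all blocks is within $o(1)$ of the i.i.d. law (2). Hence, with probability tending to one, no selection fails and the true values pass every test.

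Now condition on a run without failures: its messages, states, selected sequences, their bin indices, and block outputs. As a function of the tables, the probability of this run is a product with one factor for each used table. The tables thus remain independent. Unused tables keep their original law, and used tables obey Lemma 1(ii). The unused bin indices remain uniform and independent of the tables. We bound the wrong candidates under this conditioning.

*Step 1.* Inequality (3) can be written as
$$R_k-R_k'+\alpha_k\le H(V_k|U,S_k)-H(V_k|U,X_k,S_{\bar k}).$$
The expected number of listed pairs $(\ell_k,\mathbf v_k)$ is therefore at most $1+2^{n(3r+2)\epsilon}$. By (4), the expected number of listed labels $m_k$ is at most $1+2^{n(3r+1)\epsilon}$. The two counts involve different tables and are independent. A wrong triple thus has the received hash with probability at most $4\cdot2^{-n\epsilon}$.

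*Step 2.* We have $\rho_j=H(U_j|U^{j-1},S_{\bar k})-H(U_j|U^{j-1},S_k)$. The expected number of wrong candidates is therefore at most $2^{n(\rho_j+2\epsilon)}2^{-n(\rho_j+3\epsilon)}=2^{-n\epsilon}$.

*Step 3.* Condition also on all bin indices. Consider the final histories whose first wrong record is in slot $d$. All recorded values of blocks $b<d$ are correct. Such a history is therefore determined by the restriction of a path to the blocks $b\ge d$.

Each of these blocks allows at most $2^{nc}$ choices of messages and likely sequences. If $b>d+r$, all sequences of block $b$ belong to slots after $d$. They must lie in distinct tables indexed by wrong histories, and those tables are unused. Each such block contributes an independent probability factor of at most $2^{-n(\Lambda-(r+4)\epsilon)}$. By (11), this cancels its factor $2^{nc}$.

At most $r+1$ blocks remain. Summing over $d$, the expected number of wrong listed histories is at most $(B+r)2^{nc(r+1)}$. One of them has the received hash with probability at most $(B+r)2^{-n}$.

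*Step 4.* For a candidate with a wrong message, let $L$ be the set of users whose pair $(w'_k,\mathbf a_k)$ is wrong. Then $\sum_{k\in L}R'_k>0$. The expected number of such candidates is at most
$$2^{\,n\left(\sum_{k\in L}R_k'+H(A_L|U_J,V,A_{L^c},Y)-H(A_L|U,V,S)+3\epsilon\right)},$$
which tends to zero by the choice of $\epsilon$.

The average error probability thus vanishes. Fixing the tables, bins, hashes and selection randomness gives deterministic codes. Their length is at most $Bn(1+(6r+4)\epsilon)+c'n$, where $c'$ accounts for the initial slots and the closing code and does not depend on $B$. Letting $B\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

### Proof of Theorem 2

Under (2), the right side of (8) equals
$$H(X_k,S_k|U,S_{\bar k})-H(S_k|S_{\bar k}).\tag{13}$$

**Lemma 2.** *For any state law, $\mathcal C_r$ is compact and convex, and the alphabet bound of Theorem 2 holds. Moreover $\mathcal R_r\subseteq\mathcal C_r$, with equality if the receiver is informed.*

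*Proof.* For convexity, include a time-sharing variable in $U_1$ and use the concavity of (9) in $P_{X|S}$.

For the alphabet bound, view the dialogue as a tree and work down from the root. To each child of a node $u^{j-1}$, attach the conditional law of $(S,X)$ and the two values $H(X_k,S_k|U,S_{\bar k},U^j=u^j)$. By Carathéodory's theorem, the weights $\lambda(u_j)$ of the children can be replaced by weights $\lambda'(u_j)$ that preserve these averages and have the stated support size.

Multiply the speaker's kernel by $\lambda'(u_j)/\lambda(u_j)$. The result is again a kernel, because the law of $S$ at the node is preserved. The quantities (9) and (13) are unchanged. Compactness now follows by continuity.

Next, (3), (5) with $L=\{k\}$, and (4) imply, respectively,
$$\begin{aligned}R_k-R_k'+\alpha_k&\le I(V_k;X_k|U,S),\\ R_k'&\le I(A_k;X_k|U,V_k,S),\\ \beta_k&\le H(X_k|U,V_k,A_k,S).\end{aligned}$$
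Their sum is (8), and (12) gives (9). Hence $\mathcal R_r\subseteq\mathcal C_r$.

Finally, put $V_k=X_k$ in (7). The individual bounds become (8), and the sum bound becomes $I(X;Y|S)-I(U,X;S|Y)$. The last term is zero for an informed receiver. ∎

**Part (a).** If $S_2$ is a function of $S_1$, encoder 1 can generate any dialogue in a single round. By Theorem 1 and Lemma 2, only the outer bound remains to be proved.

Take a length-$n$ code, and let $Q$ be an independent uniform time index. Set
$$C=\big(Q,(S_{0i})_{i\ne Q}\big),\qquad U=(C,X^{Q-1}),\qquad (S,X,Y)=(S_Q,X_Q,Y_Q),$$
where $X^{Q-1}$ contains the past inputs of both encoders.

We first check that these variables have a law of the form (2). The variable $C$ is independent of $S$. Condition on $C=c$ and $S=s$. By conditional independence of the states, the two variables $(W_k,(S_{ki})_{i\ne Q})$, $k=1,2$, are independent, and their laws do not depend on $s$.

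The event $X^Q=x^Q$ is the intersection over $k$ of the events "encoder $k$, when fed $x_{\bar k}^{Q-1}$, produces $x_k^Q$". These two events are independent, and the probability of the $k$th depends on $s$ only through $s_k$. Expanding each probability by the chain rule gives
$$P(x^Q|c,s)=\prod_{i=1}^Q\phi_1(x_{1i}|c,x^{i-1},s_1)\,\phi_2(x_{2i}|c,x^{i-1},s_2)$$
for suitable kernels $\phi_k$. Thus $U$ is a dialogue of $2n$ rounds, padded with blanks. Encoder 1 announces $C$, and the factors with $i<Q$ supply the later rounds. The factors with $i=Q$ are the input kernels in (2).

Now we bound the rates. Since $X_{\bar ki}$ is a function of $(W_{\bar k},S_{\bar k}^n,X^{i-1})$,
$$\begin{aligned}H(X^n|W_{\bar k},S^n)+nH(S_k|S_{\bar k})&=H(X^n,S_k^n|W_{\bar k},S_{\bar k}^n)\\&=\sum_{i=1}^nH(X_{ki},S_{ki}|X^{i-1},S_k^{i-1},W_{\bar k},S_{\bar k}^n)\\&\le nH(X_k,S_k|U,S_{\bar k}).\end{aligned}\tag{14}$$
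By Fano's inequality there is $\epsilon_n\to0$ with
$$n(R_k-\epsilon_n)\le I(W_k;Y^n|W_{\bar k},S^n)\le H(X^n|W_{\bar k},S^n).$$
Hence (13) is at least $[R_k-\epsilon_n]^+$. Also,
$$n(R_1+R_2-\epsilon_n)\le I(W;Y^n|S^n)\le\sum_iI(X_i;Y_i|S_i)\le nI(X;Y|S).$$
Therefore $([R_1-\epsilon_n]^+,[R_2-\epsilon_n]^+)\in\mathcal C_{2n}$, which proves (a).

**Part (b).** Put $\Delta=H(S_1|S_2)+H(S_2|S_1)$. For a law $\mu$ on $\mathcal S_1\times\mathcal S_2$, define
$$g(\mu)=\max\{H(F_1,F_2|\Omega):\ (F_1,F_2)\sim\mu,\ I(F_1;F_2|\Omega)=0\}.$$
This is the upper boundary of the convex hull of the compact set $\{(p\times q,\,H(p)+H(q))\}$. So the maximum is attained, and $g$ is concave and upper semicontinuous.

We claim that $g(P_S)<\Delta$. This is a known property of common information [19], and the proof is short. If $I(S_1;S_2|\Omega)=0$, then
$$H(S_k|\Omega)=H(S_k|\Omega,S_{\bar k})\le H(S_k|S_{\bar k}).$$
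Equality for both $k$ would give $P_{\Omega|S_1}=P_{\Omega|S}=P_{\Omega|S_2}$ almost surely. Call this random distribution $S_0$. It is a function of either state, and $\Omega$ is independent of $S$ given $S_0$. Then
$$I(S_1;S_2|S_0)=I(S_1;S_2|S_0,\Omega)\le I(S_1;S_2|\Omega)=0,$$
contrary to the hypothesis. This proves the claim.

The function $g$ is the infimum of its affine majorants. Hence there are a function $\psi\ge0$ and a number $\tau$ such that
$$g(\mu)\le\mathbb E_\mu\psi\ \text{ for all }\mu,\qquad \mathbb E\psi(S)<\tau<\Delta.$$

Take $\eta>0$ with $\eta\max\psi\le1$. Let the inputs be $X_1=(F_1,G_1,D)$ and $X_2=(F_2,G_2)$, where $F_k\in\mathcal S_k$, $G_k\in\mathcal S_{\bar k}$ and $D$ is a bit. The output is $Y=(S,D\oplus N)$. Given $(X,S)$, the noise bit $N$ has entropy $\eta\psi(F)$ if $(G_1,G_2)=(S_2,S_1)$, and entropy $1$ otherwise.

The encoders may send $F_{ki}=S_{k,i+1}$ and $G_{ki}=F_{\bar k,i-1}$. Apart from the first and last uses, both guesses $G_k$ are then correct and the receiver knows $F_i$. Coding over $D$ achieves $(1-\eta\mathbb E\psi(S),\,0)$.

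Suppose this pair lies in $\mathcal R$. By Lemma 2, some law (2) satisfies (8) and (9) with $R_1\ge1-\eta\tau$ and $R_2\ge0$. Then (9) gives $H(N|X,S)\le\eta\tau$, so
$$\mathbb E\psi(F)\le\tau,\qquad \Pr\{(G_1,G_2)\ne(S_2,S_1)\}\le\eta\tau.$$
By Fano's inequality, both $H(G|S)$ and $H(S_{\bar k}|U,S_k)=H(S_{\bar k}|U,S_k,G_k)$ are $o(1)$ as $\eta\to0$, uniformly over the dialogue. Moreover, $F_1$ and $F_2$ are independent given $(U,S)$, so $H(F|U,S)\le g(P_F)\le\tau$. Adding the two bounds (8) yields
$$1-\eta\tau\le H(X|U,S)-\Delta+o(1)\le1+\tau-\Delta+o(1).$$
Since $\tau<\Delta$, this is false for small $\eta$. ∎

### Proof of Theorem 3

Let $S_1,S_2$ be independent fair bits. Under (2), the pairs $(S_1,X_1)$ and $(S_2,X_2)$ are then independent given $U$. Call a dialogue *decisive* if it determines the product $S_1S_2$. Let $\theta$ be the supremum of $H(S|U)$ over all decisive dialogues. Revealing $S_1$, and then $S_2$ only if $S_1=1$, shows that $\theta\ge1/2$. Clearly $\theta\le2$.

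*The supremum is not attained.* Take a decisive dialogue. Label each node of its tree by the conditional probabilities $(p,q)$ of $S_1=1$ and $S_2=1$. Some leaf has label $(1,1)$. On the path to that leaf, take the last node with $p,q<1$. Say encoder 1 speaks there; the other case is symmetric. One child has label $(1,q)$ and probability $\lambda>0$. Another has label $(p',q)$ with $p'<1$.

Let encoder 1 randomly divert probability $\lambda/2$ from the first child, and a small probability $\delta$ from the second, to a new symbol. The labels of the old children do not change. After the new symbol, encoder 2 reveals $S_2$, and encoder 1 reveals $S_1$ only if $S_2=1$. The new dialogue is decisive.

The leaves below $(1,q)$ have zero entropy, so the diversion removes at most $2\delta$ from $H(S|U)$. The new branch adds
$$\Big(\frac\lambda2+\delta\Big)(1-q)\,h\!\left(\frac{\delta(1-p')}{\lambda/2+\delta}\right).$$
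This is of order $\delta\log(1/\delta)$, so $H(S|U)$ strictly increases for small $\delta$.

*The channel.* Let $X_k=(G_k,D_k)\in\{0,1\}^2$ and $Y=(S,\tilde Y)$. Independently of everything else, $\tilde Y$ is erased with probability $1-\theta/2$. When not erased, it equals $(D_1,D_2)$ if $G_1=G_2=S_1S_2$, and is an independent uniform pair otherwise. Thus
$$I(X;Y|S)\le\theta\,\Pr\{G_1=G_2=S_1S_2\}.\tag{15}$$

For a decisive dialogue, take $G_k=S_1S_2$ and fresh fair bits $D_k$. Then $I(X;Y|S)=\theta$, and (8) reads $R_k\le H(S_k|U)$. The sum rate $H(S|U)$ is therefore achievable. Together with (15) and Theorem 2, this shows that the sum capacity is $\theta$.

Suppose $\mathcal C_r$ contained a pair with sum $\theta$. By (15), $G_1=G_2=S_1S_2$ almost surely. Since $G_1$ and $G_2$ are independent given $U$, they are functions of $U$, and the dialogue is decisive. Adding the bounds (8) gives $\theta\le H(S|U)$, which is impossible. As $\mathcal R_r=\mathcal C_r$ is compact, its largest sum rate is below $\theta$. ∎

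### Proof of Theorem 4

For achievability, use the scheme of Theorem 1 with all rounds in $J$, $V_k=Z_k$ and $A_k=X_k$. The label $m_k$ is empty and the other encoder observes $\mathbf v_k$ directly. Step 1 therefore needs no further knowledge of $\mathbf x_k$. Plain bits use two letters with different values of $z_k$. The bounds (3)–(6) reduce to (9) and (10).

For the converse, put $U=(C,Z^{Q-1})$. The event $\{Z^{Q-1}=z^{Q-1},X_Q=x\}$ is again an intersection of one event for each encoder. The argument of Theorem 2(a) therefore gives the form (2).

Set $nR'_k=H(W_k|Z^n,S^n)$. Then
$$n(R_k-R'_k)=I(W_k;Z^n|S^n)\le H(Z^n|W_{\bar k},S^n),$$
and (14), with $Z$ in place of $X$, gives the first line of (10).

For fixed $s^n$, the message pairs that produce a given $z^n$ form a product set. Hence $W_1$ and $W_2$ are independent given $(Z^n,S^n)$. By Fano's inequality and memorylessness,
$$\begin{aligned}n\sum_{k\in L}R'_k&=H(W_L|W_{L^c},Z^n,S^n)\\&\le I(W_L;Y^n|W_{L^c},Z^n,S^n)+n\epsilon_n\\&\le nI(X_L;Y|U,Z,X_{L^c},S)+n\epsilon_n.\end{aligned}$$
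As before, (9) holds up to $\epsilon_n$. Lower each of the rates $R'_k$ and $R_k-R'_k$ by $\epsilon_n$, stopping at zero. The resulting rates satisfy all the bounds. ∎

## IV. Gaussian Channel

Consider the channel of [1],
$$Y=X_1+X_2+S_0+S_1+S_2+Z.$$
The states and the noise $Z$ are independent centered Gaussian variables, and $Z$ has variance $N>0$. Encoder $k$ knows $(\mathbf s_0,\mathbf s_k)$, cribs without noise, and has average power constraint $P_k>0$. In [1] the capacity region is obtained when $S_1$ and $S_2$ are absent. Exchanging the states removes that restriction by an elementary argument.

**Theorem 5.** *With noiseless cribbing and any state variances, the capacity region consists of the nonnegative pairs satisfying*
$$R_1+R_2\le\frac12\log\left(1+\frac{(\sqrt{P_1}+\sqrt{P_2})^2}{N}\right).$$

*Proof.* Put $P=(\sqrt{P_1}+\sqrt{P_2})^2$. By the Cauchy–Schwarz inequality, $X_1+X_2$ has average power at most $P$. Revealing the states to the receiver gives the converse.

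For achievability, encoder $k$ first sends the image of $(W_k,S_k^n)$ under a Borel injection into $[0,\sqrt{P_k}]$. After this one symbol, both encoders know both messages and all states. Costa's theorem [4] states that a transmitter of power $P$, which knows i.i.d. Gaussian additive interference non-causally, achieves every rate below $\frac12\log(1+P/N)$. Both encoders compute such a codeword $\mathbf x$ for the message pair and the interference $S_0+S_1+S_2$. Encoder $k$ then sends $\sqrt{P_k/P}\,\mathbf x$. ∎

**Remark 3.** Like the Gaussian scheme in [1], this argument uses the unlimited capacity of a noiseless real-valued link. It does not apply to noisy cribbing.

## V. Conclusion

We studied the MAC with non-causal states and strictly causal cribbing in both directions. A dialogue about future states gives an achievable region that contains those of [1] and [7] and can be strictly larger. This region equals the capacity region for all channels with an informed receiver exactly when the states are independent given their common part. Even then, the number of rounds cannot be bounded in general. We also found the capacity region for partial cribbing under the same assumptions, and for the Gaussian channel with noiseless cribbing. For discrete channels, the capacity region remains open for a general uninformed receiver and for the other state laws.
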